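\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Determinism in $k$NN Attention:\\ Sharp Bounds on Depth and Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With random sampling, one layer of $k$-Nearest-Neighbor ($k$NN) attention estimates a softmax head from a few keys per token. We determine what it costs to do without the sampling. Consider a head with Gaussian queries and keys whose rows spread over about $n^{1-\theta}$ of the $n$ keys. We approximate it to constant error, on all values, by a bidirectional $k$NN transformer with arbitrary width, scores and local computation. For $\theta\le 1/2$ and $(\log n)^{\omega(1)}\le k\le n^{o(1)}$, the optimal depth is $(\theta+o(1))\log n/\log k$. For every $\theta\in(0,1)$, a transformer of depth $o(\log n/\log(k\log n))$ must be padded to $n^{2-\theta-o(1)}$ tokens, about one per significant entry of the attention matrix. This exponent is also optimal. The lower bounds extend to every failure probability and to the backward pass. The same method shows, unconditionally, that the factor $n$ lost in the classical derandomization of bounded-depth circuits is necessary: for all $c\ge1$ and $\eta>0$, an explicit promise problem has randomized $\mathsf{AC}^0$ circuits of size $n^{c+\eta}$ and needs deterministic ones of size $n^{c+1-\eta}$.
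\end{abstract}

\section{Introduction}
Dense self-attention is expensive on long contexts. A common remedy, $k$NN attention, lets each token retrieve only its $k$ highest-scoring keys \citep{roy,gupta}. \citet{haris} gave this method approximation guarantees by writing each output of a softmax head as an expectation and estimating it with the lazy Gumbel sampler of \citet{mussmann}. That analysis takes $k=\sqrt n$ and raises the question of the right value of $k$. For a single randomized layer the question is now settled. \citet{zharkov} reach error $\eps$ with $O(\eps^{-2})$ retrieved keys, and \citet{li} shows that $\Theta(\eps^{-2}\log(1/\delta))$ values are necessary and sufficient for failure probability $\delta$.

These guarantees all come from sampling, whereas ordinary top-$k$ attention is deterministic. One deterministic layer cannot average over many more than $k$ keys, but a whole network has other options. Tokens can prepare summaries for each other, test them, and use retrieval to locate a failed test anywhere in the sequence. In this way $n$ tokens can approximate any \emph{one} average in $O(\log\log n)$ layers, as in parallel approximate counting \citep{gz}. A softmax head asks for $n$ averages at once, and the issue is how much work they can share.

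Earlier lower bounds do not answer this. The restriction method of \citet{hahn} rules out approximate majority for hard attention with constantly many layers and heads \citep{barcelo}. The closest work to ours is by \citet{ding}, who introduced essentially the model we use, proved a top-$k$ switching lemma, and showed that Andreev's function is hard on average. That function is built from parities. In contrast, a fixed softmax head can be approximated to constant error by polynomial-size circuits of constant depth \citep{abo}, and sampling makes it easy under every fixed distribution of values. A lower bound for it must therefore be a worst-case bound, and it must distinguish between different polynomial amounts of work. We prove such a bound and give algorithms that match it.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. For $Q,K\in\mathbb{R}^{n\times d}$, let $P=\mathrm{softmax}(QK^T)$, taken row by row. The forward pass maps a column $x$ of the value matrix to $Px$. The backward pass maps a column $x$ of the output gradient to the column $P^Tx$ of the value gradient.

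\begin{definition}[$k$NN transformer]
A \emph{$k$NN transformer} has $N\ge n$ tokens, $L\ge1$ layers, $H$ heads and $k\le N$ neighbors. On input $x\in[-1,1]^n$, token $j\le n$ starts in a state that depends only on $x_j$. The remaining padding tokens start in fixed states.

In each layer, each head of token $j$ gives every token $c$ a score in $\mathbb{R}\cup\{-\infty\}$ that depends on the states of $j$ and $c$. It retrieves the $k$ tokens of highest score, breaking ties by position. The new state of $j$ depends on its old state and on the ordered lists of retrieved positions and states. The output $f_i(x)$ depends on the last state of token $i$. All these functions are arbitrary and may vary with the layer, head and positions.

A \emph{randomized} transformer is a distribution over such networks with common $N,L,H,k$. It \emph{$(\eps,\delta)$-approximates} $P$ if $\Pr[|f_i(x)-(Px)_i|>\eps]\le\delta$ for all $x$ and all $i\in[n]$.
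\end{definition}

Deterministic approximation has $\delta=0$. The network may depend on $P$ in any way, states have unlimited size, and exact nearest neighbor search is free. We put
\[
w=kH,\qquad \Lambda_\ell=(C_0\,w\log^4N)^\ell,\qquad \Lambda=\Lambda_L,
\]
where $C_0\geq2$ is the absolute constant of Lemma~\ref{lem:sens}. Up to logarithmic factors per layer, $\Lambda$ is the size of a receptive field.

\begin{definition}[Gaussian head]
Fix $\theta\in(0,1)$ and let $d=\omega(\log n)$. A \emph{Gaussian head} has independent entries $Q_{ia}\sim\mathcal N(0,\sigma^2/d)$ and $K_{ja}\sim\mathcal N(0,1)$, where $\sigma^2=2\theta\ln n$.
\end{definition}

A typical row of this head puts almost all of its mass on $n^{1-\theta+o(1)}$ keys. The standard results that we use are stated in Appendix~\ref{app:prelim}.

\subsection{Our Contributions}
\subsubsection{The Optimal Depth and Work of $k$NN Attention}
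Our main theorem says that a $k$NN transformer with a small receptive field can share almost no work between rows.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\theta,\eps,\eta\in(0,1)$. With probability $1-o(1)$, a Gaussian head has the following property. For every $\delta\in[0,1/3]$, every $k$NN transformer that $(\eps,\delta)$-approximates $P$ or $P^T$ satisfies
\[
\Lambda>n^{\theta-\eta}\qquad\text{or}\qquad N\Lambda\ \ge\ n^{1-\eta}\min\{\ln(1/\delta),\,n^{1-\theta}\}.
\]
\end{theorem}

The constant output $0$ approximates $P$ with error $1$, so the theorem covers every nontrivial constant error. Each of its two alternatives is attained.

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $\theta,\eps,\eta\in(0,1)$. With probability $1-o(1)$, a Gaussian head admits the following one-head $k$NN transformers.
\begin{enumerate}
\item[(i)] For $\log^{20}n\le k\le n$, a deterministic $(\eps,0)$-approximation of $P$ with $N=n$ and
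\[L\le(\theta+\eta)\log_kn+4\log\log_kn+15.\]
\item[(ii)] For $\delta\in[0,1/3]$, an $(\eps,\delta)$-approximation of $P$ with $L=O(1)$, $k=O(\log n)$ and
\[N\le n^{1+\eta}\min\{\ln(1/\delta),\,n^{1-\theta}\}.\]
It is deterministic when $\delta=0$.
\end{enumerate}
\end{theorem}

Letting $\eta$ tend to zero gives two sharp laws. Their $o(1)$ terms tend to zero in probability over $Q$ and $K$.

\begin{corollary}\label{cor:laws}
Consider deterministic one-head $k$NN transformers that approximate a Gaussian head with a fixed error $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\theta\le1/2$, $N=n$ and $(\log n)^{\omega(1)}\le k\le n^{o(1)}$, the least possible depth is $(\theta+o(1))\log n/\log k$.
\item[(ii)] If $L=o(\log n/\log(k\log n))$, then $N\ge n^{2-\theta-o(1)}$. For every $\eta>0$, constant depth and $k=O(\log n)$ suffice with $N\le n^{2-\theta+\eta}$.
\end{enumerate}
\end{corollary}

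Thus at $\theta=1/2$, the quantity that must reach $\sqrt n$ is $k^L$. For small $\theta$, a shallow deterministic network needs nearly $n^2$ nearest neighbor queries, while a randomized one needs $n$.

\subsubsection{The Cost of Derandomizing Bounded-Depth Circuits}
The classical way to derandomize a circuit is to hardwire $O(n)$ random strings and take an approximate majority \citep{adleman,abo}. \citet{ct} show that a factor of about $n$ in running time is necessary under a counting variant of the nondeterministic strong exponential time hypothesis. For bounded depth, \citet{viola} shows that randomness saves depth, and \citet{cr} prove a size bound of $n^{1+\Omega(4^{-L})}$ for approximate majority at depth $L$. We obtain the full factor unconditionally, at every polynomial size and with an exponent that does not decay with the depth. To our knowledge this was not known.

\begin{theorem}\label{thm:circuits}
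For every $c\ge1$ and $\eta\in(0,1)$ there are $\alpha>0$ and an explicit promise problem on $n$ bits such that, for large $n$ and for unbounded fan-in AND, OR and NOT gates:
\begin{enumerate}
\item[(i)] a constant-depth circuit with random input bits and at most $n^{c+\eta}$ gates solves it with error at most $1/3$;
\item[(ii)] every deterministic circuit of depth at most $\alpha\log n/\log\log n$ that solves it has more than $n^{c+1-\eta}$ gates.
\end{enumerate}
\end{theorem}

Both lower bounds follow from a simulation theorem, Theorem~\ref{thm:sim}, which is our main technical contribution. Given the input outside a set $A$, it evaluates the network while paying only for those tokens that are sensitive to several bits of $A$ \emph{on a random input}. A token can be sensitive in this way for only a few rows of $P$. For a typical row the simulation therefore reads few bits, and an adversary controls all the others.

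\section{$k$NN Transformers as Query Algorithms}
Throughout this section the transformer is deterministic and $x$ is uniform in $\{\pm1\}^n$. We write $x^u$ for $x$ with bit $u$ flipped.

\subsection{Replacing States by Transcripts}
It is convenient to record everything that a token has seen. Let $\tau_j^0(x)=(j,x_j)$ for $j\le n$, and $\tau^0_j(x)=(j)$ for padding tokens. The \emph{transcript} $\tau_j^\ell(x)$ consists of $\tau_j^{\ell-1}(x)$ and, for each head, the ordered list of the transcripts $\tau_c^{\ell-1}(x)$ of the retrieved tokens. By induction, a transcript determines the position and state of its token.

An \emph{item} of layer $\ell$ is a possible value of some $\tau_c^\ell$. We call $c$ its \emph{owner}, and we say that the item is \emph{present} on $x$ if it equals $\tau_c^\ell(x)$. Once $\tau_j^{\ell-1}(x)$ is known, each head of $j$ orders all items of layer $\ell-1$: first by score, then by owner, then in a fixed arbitrary way. The list of that head consists of the first $k$ present items.

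Let $S_j^\ell(x)=\{u\in[n]:\tau_j^\ell(x^u)\ne\tau_j^\ell(x)\}$ be the set of \emph{sensitive} bits. It can contain bits that $j$ never retrieved, because a flip can promote a new item. It is nevertheless small for most $x$.

\begin{lemma}\label{lem:sens}
For a suitable absolute constant $C_0$, every token $j$ and layer $\ell\ge1$ satisfy $\Pr[|S_j^\ell(x)|>\Lambda_\ell]\le N^{-3}$.
\end{lemma}

This is an analogue of the sensitivity bound for $\mathsf{AC}^0$ \citep{boppana}, and the restriction argument behind it is close to that of \citet{ding}. Appendix~\ref{app:sens} derives the form we need from H\aa stad's lemma.

\subsection{Evaluating One Token by Lazy Scanning}
Fix an integer $t\ge1$ and set
\[
b=t4^t,\qquad R=2^b,\qquad \gamma=2^{-(t+1)bR}.
\]
Suppose that some bits of $x$ are known. The others are \emph{free} and span a subcube. A transcript is \emph{simple} if, on this subcube, it depends on at most $b$ bits. If all transcripts of layer $\ell-1$ are simple, Algorithm~\ref{alg:scan} computes $\tau^\ell_j$. It is a version of the canonical decision tree used in switching lemmas.

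\begin{algorithm}[h]
\caption{Lazy scan of token $j$ at layer $\ell$}\label{alg:scan}
\begin{algorithmic}[1]
\State For each $c$, let $F_c$ be the set of at most $b$ free bits on which $\tau_c^{\ell-1}$ depends.
\State Read $F_j$. This determines $\tau_j^{\ell-1}$ and the order used by each head.
\For{each head}
  \For{each item in order, until $k$ present items have been found}
    \If{the bits read so far do not determine whether the item is present}
      \State Call the item \emph{open}, and read the unread bits of $F_c$, where $c$ is its owner.
    \EndIf
  \EndFor
\EndFor
\State \Return $\tau_j^{\ell-1}$ and the lists of present items found.
\end{algorithmic}
\end{algorithm}

The scan is cheap. Moreover, if $\tau^\ell_j$ fails to be simple, then a constant fraction of the subcube witnesses the failure.

\begin{lemma}\label{lem:scan}
Suppose that all transcripts of layer $\ell-1$ are simple on a subcube, and let $x$ be uniform in it.
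\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:scan} reads at most $b(1+2^bw)$ bits in expectation.
\item[(b)] If $\tau_j^\ell$ is not simple, then $S_j^\ell(x)$ contains at least $t$ free bits with probability at least $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given the earlier reads, an open item is present with probability at least $2^{-b}$. The scan finds $w$ present items in total, so it meets at most $2^bw$ open items in expectation. Each costs at most $b$ reads.

(b) By Lemma~\ref{lem:simon}, a function that depends on more than $b$ bits has a point with $t$ sensitive bits. We consider two cases.

\emph{Every run meets fewer than $R$ open items.} Then every run reads at most $bR$ bits. Take a point $y$ of the subcube with sensitive free bits $u_1,\dots,u_t$. Let $U$ be the set of bits read on any of $y,y^{u_1},\dots,y^{u_t}$, so that $|U|\le(t+1)bR$. If $x$ agrees with $y$ on $U$, the runs on $x,x^{u_1},\dots,x^{u_t}$ coincide with those $t+1$ runs. Hence $u_1,\dots,u_t\in S_j^\ell(x)$. This event has probability at least $\gamma$.

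\emph{Some run meets at least $R$ open items.} Let $U$ be the set of bits that this run reads up to and including its $R$-th open item, so that $|U|\le b(R+1)$. Fix any assignment to the free bits outside $U$. Let $y_{R+1}$ extend it by the values seen in the run. For $s\le R$, let $y_s$ be an extension that agrees with $y_{R+1}$ on all bits read before the $s$-th open item, but gives that item the opposite status. Such an extension exists because the item is open and the set $F_c$ of its owner lies in $U$.

For $s<s'\le R+1$, the runs on $y_s$ and $y_{s'}$ coincide until they reach the $s$-th open item. At that moment the current head has found fewer than $k$ present items. The item therefore enters the list of that head in exactly one of the two runs, and $\tau_j^\ell(y_s)\ne\tau_j^\ell(y_{s'})$.

So $\tau_j^\ell$ takes more than $2^b$ values as the bits of $U$ vary, and it depends on more than $b$ of them. Some assignment to $U$ then has $t$ sensitive bits in $U$. This holds for every assignment outside $U$, so the probability in question is at least $2^{-|U|}\ge\gamma$.
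\end{proof}

\begin{remark}
Part (b) is the reason for using transcripts. The OR of many bits depends on all of them and is almost never sensitive. The \emph{position} of the first one among those bits is sensitive to $t$ of them with probability at least $2^{-t}$.
\end{remark}

\subsection{Evaluating the Whole Network}
For $A\subseteq[n]$, an \emph{$A$-algorithm} is given the bits of $x$ outside $A$ and reads bits in $A$ adaptively. Its \emph{cost} is the expected number of reads on a uniform $x$. Below, $C_t\ge1$ denotes a constant that depends only on $t$.

\begin{theorem}[Simulation]\label{thm:sim}
For every set $A\subseteq[n]$, token $i$ and integer $t\ge1$, some $A$-algorithm computes $\tau_i^L(x)$ on all $x\in\{\pm1\}^n$ at cost at most
\[
C_t\,w\Big(1+\sum_{\ell=1}^{L-1}\sum_{j=1}^N\Pr\big[|S_j^\ell(x)\cap A|\ge t\big]\Big).
\]
\end{theorem}
\begin{proof}
Go through the layers $\ell=1,\dots,L-1$ in order, and through the tokens $j$ within each layer. If $\tau_j^\ell$ is simple given the bits known so far, do nothing. Otherwise scan it, which makes it constant. Transcripts of layer $0$ are simple, and a simple transcript stays simple as more bits are read. So every scan starts with the previous layer simple. Finally, scan token $i$ at layer $L$.

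Given everything known when the turn of $(\ell,j)$ comes, $x$ is uniform in the current subcube. Lemma~\ref{lem:scan}(b) therefore gives
\[
\Pr\big[|S_j^\ell(x)\cap A|\ge t\big]\ \ge\ \gamma\cdot\Pr[(\ell,j)\text{ is scanned}].
\]
By Lemma~\ref{lem:scan}(a), each scan has conditional expected cost at most $b(1+2^bw)$. Summing over $(\ell,j)$ and adding the final scan proves the bound.
\end{proof}

Say that $A$ is \emph{$t$-rich} for $U$ if $|A\cap U|\ge t$. We now average over a family in which few sets are rich for any small $U$. The use of small intersections to limit sharing goes back to the bound of \citet{nech} for monotone Boolean sums.

\begin{corollary}\label{cor:avg}
Let $A_1,\dots,A_m\subseteq[n]$ and $a\ge1$. Suppose that for every $U$ with $|U|\le\Lambda$, at most $|U|^a$ of these sets are $t$-rich for $U$. Assign a token to each set. Then there are $A_i$-algorithms for the final transcripts of these tokens whose average cost is at most $C_t\Lambda^a(1+N/m)$.
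\end{corollary}
\begin{proof}
By Lemma~\ref{lem:sens}, $\frac1m\sum_i\Pr[|S_j^\ell(x)\cap A_i|\ge t]\le\Lambda_\ell^a/m+N^{-3}$. Theorem~\ref{thm:sim} thus bounds the average cost by $C_tw(1+LN^{-2}+2\Lambda_{L-1}^aN/m)$. Now use $wL\le\Lambda$ and $2w\Lambda_{L-1}^a\le\Lambda^a$, and enlarge $C_t$.
\end{proof}

\section{Lower Bounds for Attention and Its Gradient}
\subsection{Locating the Mass of a Gaussian Head}
Let $z_{ij}=(QK^T)_{ij}$. For a constant $\xi\in(0,1)$, define
\[
A_i=\{j:|z_{ij}-\sigma^2|\le\xi\sigma^2\},\qquad B_j=\{i:j\in A_i\},\qquad \mu=n^{\theta-1+2\xi}.
\]

\begin{lemma}\label{lem:gauss}
With probability $1-o(1)$, a Gaussian head satisfies the following.
\begin{enumerate}
\item[(a)] $P_{ij}\le\mu$ whenever $j\in A_i$.
\item[(b)] Every $A_i$ and every $B_j$ has at most $n^{1-\theta+2\xi}$ elements.
\item[(c)] $\sum_i\sum_{j\in A_i}P_{ij}\ge(1-o(1))n$.
\item[(d)] Every row $i$ has a set $E_i\subseteq[n]\setminus A_i$ with $|E_i|\le\ln n$ such that its mass outside $A_i\cup E_i$ is $o(1)$, uniformly in $i$.
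\item[(e)] Let $t=\lceil3/\xi\rceil$. If $|U|\le n^{\theta-3\xi}$, at most $|U|$ of the sets $A_i$, and at most $|U|$ of the sets $B_j$, are $t$-rich for $U$.
\end{enumerate}
\end{lemma}
Parts (a)--(d) are estimates of the kind familiar from the random energy model \citep{derrida}. The proof is in Appendix~\ref{app:gauss}.

\subsection{Fooling an Algorithm That Reads Few Values}
\begin{lemma}\label{lem:fool}
Let $p\in\mathbb{R}^n_{\ge0}$ satisfy $p_j\le\mu$ for $j\in A$, and let $W=\sum_{j\in A}p_j$. Let $f$ be computed by a randomized $A$-algorithm whose cost, averaged over its seed, is at most $\Gamma$. For every $\zeta\in(0,1/2)$ there is an $x\in\{\pm1\}^n$ with
\[
\Pr\big[\,|f(x)-\langle p,x\rangle|\ge(1-2\zeta)W-8\Gamma\mu\,\big]\ \ge\ \zeta^{4\Gamma}/8.
\]
\end{lemma}
\begin{proof}
Put $y=\sum_{j\notin A}p_jx_j$. By symmetry, assume that $f(x)\le y$ has probability at least $1/2$ for uniform $x$. Let $\mathcal E$ be the event that $f(x)\le y$ and at most $4\Gamma$ bits are read. By Markov's inequality, $\Pr[\mathcal E]\ge1/4$.

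Now change the distribution so that each bit in $A$ equals $-1$ with probability $\zeta/2$, independently. The event $\mathcal E$ is determined by the seed, the bits outside $A$ and the bits read. Each read multiplies the likelihood ratio by at least $\zeta$. So $\mathcal E$ now has probability at least $\zeta^{4\Gamma}/4$.

Condition on a run in $\mathcal E$. The bits it reads have total weight at most $4\Gamma\mu$. The unread bits of $A$ that equal $-1$ have expected weight at most $\zeta W/2$, and so have weight at most $\zeta W$ with probability at least $1/2$. In that case
\[
\langle p,x\rangle-f(x)\ \ge\ \sum_{j\in A}p_jx_j\ \ge\ W-8\Gamma\mu-2\zeta W.
\]
Averaging over $x$ gives the required input.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Apply Lemma~\ref{lem:gauss} with $\xi=\eta/10$. Suppose that a transformer $(\eps,\delta)$-approximates $P$ and violates both inequalities of the theorem. Since $\Lambda\le n^{\theta-3\xi}$, part (e) lets us apply Corollary~\ref{cor:avg}, with $a=1$ and $m=n$, to each deterministic network in its support. We obtain randomized $A_i$-algorithms for the outputs $f_i$ with average cost at most $2C_tN\Lambda/n$. Put
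\[
\Gamma=n^{5\xi}\cdot2C_tN\Lambda/n,\qquad\text{so that}\qquad 1\le\Gamma\le2C_t\,n^{-5\xi}\min\{\ln(1/\delta),n^{1-\theta}\}.
\]

At most $n^{1-5\xi}$ indices $i$ have cost above $\Gamma$. By (a) and (b), each $W_i=\sum_{j\in A_i}P_{ij}$ is at most $n^{4\xi}$, so these indices contribute $o(n)$ to $\sum_iW_i$. By (c), some index $i$ has cost at most $\Gamma$ and $W_i\ge1-o(1)$.

Apply Lemma~\ref{lem:fool} to this row with $\zeta=(1-\eps)/4$. We have $\Gamma\mu\le2C_tn^{-3\xi}=o(1)$. On some input, the error is therefore at least $(1+\eps)/2-o(1)>\eps$ with probability at least $\zeta^{4\Gamma}/8$. This probability exceeds $\delta$: either $\delta=0$, or $1\le\Gamma=o(\ln(1/\delta))$. That is a contradiction.

The argument used only (a), (b), (c) and (e). It applies without change to $P^T$ and the sets $B_j$. \qed

\section{Matching Algorithms}
\subsection{Boosting with Retrieval}
Both algorithms produce many estimates, most of them accurate, and must then select one. A median over all of them would need too many layers. We combine the metric median of \citet{ny} with the doubly logarithmic recursion used for approximate counting \citep{gz}.

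\begin{lemma}\label{lem:select}
Let $M\ge1$ and $g\ge2$ be powers of two, let $r=\lceil\log(1+\log M/\log g)\rceil$, and let $k\ge4\log(2M)$. Suppose that $M$ tokens hold points of a normed space, fewer than $10^{-r}M$ of which are farther than $\eps$ from an unknown point $y$. Then $4r$ deterministic one-head layers on $Mg$ tokens find a point within $9^r\eps$ of $y$.
\end{lemma}
\begin{proof}
We first treat a group of $s$ points, where $s\le M$ is a power of two and fewer than $s/10$ of the points are farther than $\eps$ from $y$. We use $s^2$ tokens and four layers.

Fix $s^2$ multisets of $4\log(2s)$ indices such that, for every set $X\subseteq[s]$ with $|X|<s/10$, fewer than $s$ of the multisets have at least half their entries in $X$. Random multisets work. One of them fails for $X$ with probability at most $(2/\sqrt{10})^{4\log(2s)}\le1/(4s^2)$. So $s$ of them fail with probability at most $4^{-s}$, and there are at most $2^s$ sets $X$. Arrange the tokens in $s$ rows of length $s$.
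\begin{enumerate}
\item Each token retrieves one multiset. It keeps a member that is within $2\eps$ of more than half of the members, or any member if there is none.
\item Each token retrieves the first point of its row, and flags itself if its own point is farther than $6\eps$ from that one.
\item The first token of each row uses the flags of its row as scores. It \emph{accepts} if its top result is unflagged.
\item One token retrieves the point of an accepting first token, or any point if none accepts.
\end{enumerate}
After step 1, fewer than $s$ tokens hold a point farther than $3\eps$ from $y$. Some row has no such token, and it accepts. Every row has a point within $3\eps$ of $y$, so the first point of any accepting row is within $9\eps$ of $y$.

Now repeat this step. With $M'$ points left, use disjoint groups of size $s=\min\{Mg/M',M'\}$, which requires $M's\le Mg$ tokens. The ratio $Mg/M'$ starts at $g$ and is squared in each round until one point remains, so $r$ rounds suffice. Each round multiplies the radius by $9$, and it multiplies the fraction of points outside that radius by at most $10$. The final fraction is below $1$, so the last point is accurate.
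\end{proof}

For the rest of this section, apply Lemma~\ref{lem:gauss} with $\xi=\min\{\eta,1-\theta\}/10$. Each token first rounds its value toward zero to a multiple of $\eps/4$ and keeps the result in its state. This changes $Px$ by at most $\eps/4$ per entry and leaves at most $9/\eps$ possible values. We write $x$ for the rounded vector, and $\eps_0=\eps/(4\cdot9^r)$.

\subsection{Using More Layers: Proof of Theorem~\ref{thm:upper}(i)}
The idea is that about $n^\theta$ keys form a sample large enough to serve all rows at once. Let $P'$ keep the entries $P_{ij}$ with $j\in A_i$ and be zero elsewhere.

\paragraph{Forming blocks} Assign the positions independently and uniformly to $G=\lfloor1/(9\mu\ln n)\rfloor$ blocks. By Lemma~\ref{lem:gauss}(a) and the Chernoff bound, a given row of $P'$ has mass above $2/G$ on a given block with probability at most $n^{-3}$. The same bound holds for the event that a given block has more than $2n/G$ positions. Fix an assignment for which none of these events occurs.

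Each block has at most $n^{\theta+3\xi}$ positions, so a $k$-ary tree gathers it into one of its tokens in $\lceil(\theta+3\xi)\log_kn\rceil$ layers. For a block $\beta$, this token computes
\[
v_\beta=G\sum_{j\in\beta}P'_{:,j}\,x_j\in[-2,2]^n.
\]
The mean of the $G$ vectors $v_\beta$ is $P'x$.

\paragraph{Averaging the blocks} Let $T$ and $g$ be the largest powers of two not exceeding $n$ and $\sqrt k$, and let $M=T/g\ge n/(2\sqrt k)$. In Lemma~\ref{lem:select} we then have $r\le\log\log_kn+3$. Hence $810^r=O(\log^{9.7}n)$, and $k\ge\log^{20}n$ gives $10^{-r}\eps_0^2\sqrt k\to\infty$.

In one layer, each of $M$ tokens averages $k$ independent uniform samples from the vectors $v_\beta$. For fixed $x$, Hoeffding's inequality shows that such an average is farther than $\eps_0$ from $P'x$ in $\ell_\infty$ with probability at most $2ne^{-k\eps_0^2/8}\le e^{-k\eps_0^2/16}$. The probability that at least $10^{-r}M$ averages are this far is at most
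\[
2^M\exp\big(-10^{-r}Mk\eps_0^2/16\big)=e^{-\omega(n)}.
\]
There are only $(9/\eps)^n$ rounded inputs. So one choice of samples works for all of them, and we hardwire it.

\paragraph{Producing the outputs} Lemma~\ref{lem:select} finds a vector $y$ with $\|y-P'x\|_\infty\le\eps/4$. In a last layer, token $i$ retrieves $y$ and the tokens of $E_i$, and outputs $y_i+\sum_{j\in E_i}P_{ij}x_j$. By Lemma~\ref{lem:gauss}(d), the total error is at most $\eps/2+o(1)$. The depth is $\lceil(\theta+3\xi)\log_kn\rceil+4r+2$, which is within the stated bound. \qed

\begin{remark}
If the retrieved positions do not depend on $x$, each output depends on at most $(w+1)^L$ values. Lemma~\ref{lem:gauss}(a,c) then forces $(w+1)^L\ge n^{1-\theta-o(1)}$ for deterministic approximation. For $\theta<1/2$, retrieval by content thus lowers the constant in the depth from at least $1-\theta$ to exactly $\theta$.
\end{remark}

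\subsection{Using More Tokens: Proof of Theorem~\ref{thm:upper}(ii)}
Here the rows are treated separately. Let $D_i$ be row $i$ of $P$, restricted to $A_i\cup E_i$ and renormalized. It is within $o(1)$ of that row in $\ell_1$, and its support has size at most $s=2n^{1-\theta+2\xi}$. Let $M$ be the least power of two that is at least $\min\{\ln(1/\delta),\,1+s\ln(9/\eps)\}$. Let $g$ be the largest power of two not exceeding $n^\xi$, and let $k=\lceil4\log(2n)\rceil$. Then $M\le n$ and $r=O(1)$.

Give row $i$ its own $Mg$ padding tokens. Each of the first $M$ averages $k$ values $x_j$, with the $j$ drawn independently from $D_i$. The probability that at least $10^{-r}M$ of these averages miss $\E_{j\sim D_i}[x_j]$ by more than $\eps_0$ is at most
\[
2^M\big(2e^{-k\eps_0^2/2}\big)^{10^{-r}M}\le e^{-M}
\]
for large $n$. Outside this event, Lemma~\ref{lem:select} and one more layer give token $i$ an output with error at most $\eps/2+o(1)$.

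If $M\ge\ln(1/\delta)$, we are done. Otherwise $e^{-M}(9/\eps)^s<1$, so some fixed choice of samples works for every rounded input. The depth is $4r+2$, and $N=n+nMg$ is within the stated bound. \qed

\section{Derandomizing Bounded-Depth Circuits}
We now prove Theorem~\ref{thm:circuits}, writing bits as $0$ and $1$.

\paragraph{The problem} Let $t=\lceil10c/\eta\rceil$, and let $q$ be the least power of two with $q^t\ge n^c$. Then $q\le2n^{\eta/10}$ and $q^t=O(n^c)$. Identify $[n]$ with $n$ elements of the field $\mathbb F_{q^t}$, and let $\mathrm{Nm}$ be the norm to $\mathbb F_q$. For $z\in\mathbb F_{q^t}$, put
\[
A_z=\{u\in[n]:\mathrm{Nm}(u+z)=1\}.
\]
By Lemma~\ref{lem:krs}, any $t$ positions lie together in at most $t!$ of these sets. So at most $|U|^t$ sets are $t$-rich for any $U$.

At least $q^{t-1}$ field elements have norm $1$, so the average size of $A_z$ is at least $n/q$. Call a set \emph{large} if its size is at least $n/(2q)$. No set has more than $n$ elements, so there are $m\ge q^t/(2q)\geq n^c/(2q)$ large sets.

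An input is a \textsc{yes} instance if every large set has at least a $2/5$ fraction of zeros. It is a \textsc{no} instance if some large set has at most a $1/5$ fraction of zeros.

\paragraph{The randomized circuit} Draw $O(\log n)$ batches of $20q$ independent positions, each uniform in $[2^{\lceil\log n\rceil}]$. Positions beyond $n$ belong to no set. For each sample, $O(n)$ gates decode the position and fetch its bit, and one OR gate per large set tests membership.

For each large set and each batch, $O(q)$ gates decide whether the batch meets the set and its first sample in the set is a zero. The batch meets the set with probability at least $1-e^{-5}$, and that first sample is then uniform in the set. So the resulting bit has mean at least $0.39$ if the fraction of zeros is at least $2/5$, and at most $0.2$ if that fraction is at most $1/5$.

Approximate counting \citep{ajtai,abo} tests whether at least $1/3$ or at most $1/4$ of these $O(\log n)$ bits are ones, in constant depth and polylogarithmic size. Output the AND of the tests over all large sets. Hoeffding's inequality and a union bound give error at most $1/3$. The depth is constant, and the size is $q(n+m)\,\mathrm{polylog}(n)\le n^{c+\eta}$.

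\paragraph{The lower bound} A circuit of depth $L$ with $S$ gates is a $k$NN transformer with $k=H=1$ and $N=n+S$. Indeed, an OR gate retrieves its largest input, an AND gate its smallest, and a NOT gate its only input.

Suppose that $S\le n^{c+1-\eta}$ and $L\le\alpha\log n/\log\log n$, where $\alpha=\eta/(50t)$. Then $\Lambda\le n^{5\alpha}$ for large $n$, and so $\Lambda^t\le n^{\eta/10}$. Apply Corollary~\ref{cor:avg} with $a=t$, assigning the output gate to every large set. For some large $A_z$, the output has an $A_z$-algorithm of cost at most
\[
C_t\Lambda^t(1+N/m)=O(n^{1-0.8\eta})=o(|A_z|).
\]
A uniform input is a \textsc{yes} instance with probability $1-o(1)$. So on some \textsc{yes} instance the algorithm reads at most $|A_z|/5$ bits. Setting the unread bits of $A_z$ to $1$ produces a \textsc{no} instance with the same output. Hence the circuit does not solve the problem. \qed

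\section{Conclusion}
A $k$NN transformer can replace sampling by depth or by work, and we have found the price of each for Gaussian heads. Either its receptive field grows to about $n^\theta$, so that one sample serves every row, or the rows must be handled almost separately. The same obstruction makes the classical derandomization of bounded-depth circuits optimal up to a factor $n^{\eta}$, for every $\eta>0$.

The results are asymptotic, and the constants $C_t$ grow quickly. The upper bounds use arbitrary local computation, and Theorem~\ref{thm:upper}(i) also uses states with $n$ coordinates. Narrow transformers may well need more depth. Two further questions remain open. For $\theta>1/2$ we only place the constant of Corollary~\ref{cor:laws}(i) between $1-\theta$ and $\theta$. When $\Lambda$ is a power of $n$ below $n^\theta$, our bounds on the number of tokens differ by a factor of about $\Lambda$.

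\appendix
\section{Preliminaries}\label{app:prelim}
A \emph{$\rho$-random restriction} leaves each bit free with probability $\rho$ and otherwise sets it uniformly, independently for all bits. Decision trees never read a bit twice.

\begin{lemma}[Switching lemma; \citealp{hastad,odonnell}]\label{lem:hastad}
There is an absolute constant $c_0\ge1$ such that, under a $\rho$-random restriction, a DNF of width at most $D$ has decision tree depth at least $s$ with probability at most $(c_0\rho D)^s$.
\end{lemma}

The next two lemmas are standard. We include proofs because we need them for functions with arbitrary range.

\begin{lemma}\label{lem:tree}
Under a $\rho$-random restriction, a decision tree of depth at most $T$ has depth at least $s$ with probability at most $(2\rho T)^s$.
\end{lemma}
\begin{proof}
Complete the restriction uniformly. The resulting input is independent of the free set, so its path reads at least $s$ free bits with probability at most $(\rho T)^s$. Given that the restricted tree has depth at least $s$, this event has probability at least $2^{-s}$.
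\end{proof}

\begin{lemma}[\citealp{simon}]\label{lem:simon}
A function on $\{\pm1\}^m$ with at most $t$ sensitive bits at every point depends on at most $t4^t$ bits.
\end{lemma}
\begin{proof}
Let $X_u$ be the set of points where $u$ is sensitive. If $y\in X_u$ and $v$ is sensitive at neither $y$ nor $y^u$, then $y^v\in X_u$. So every point of $X_u$ has at least $m-2t$ neighbors in $X_u$. A nonempty subset of the cube with minimum degree $e$ has at least $2^e$ points, as one sees by splitting along a nonconstant coordinate and using induction. Thus each nonempty $X_u$ has density at least $4^{-t}$. These densities sum to at most $t$.
\end{proof}

\begin{lemma}[\citealp{krs}]\label{lem:krs}
Let $q$ be a prime power, let $t\ge2$, and let $\mathrm{Nm}(y)=y^{(q^t-1)/(q-1)}$ on $\mathbb F_{q^t}$. For distinct $u_1,\dots,u_t\in\mathbb F_{q^t}$, at most $t!$ elements $z$ satisfy $\mathrm{Nm}(u_i+z)=1$ for all $i$.
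\end{lemma}

We also use Hoeffding's inequality and the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables with $\E X\le\nu$, then $\Pr[X\ge2\nu]\le e^{-\nu/3}$, $\Pr[X\le\E X/2]\le e^{-\E X/8}$ and $\E e^X\le e^{(e-1)\nu}$.

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
The claim is trivial if $\Lambda_\ell\ge n$, so assume that $w\le N$ and $\ell\le\log N$. Let $D=\lceil10\log N\rceil$. We apply two random restrictions per layer so that all transcripts of that layer have decision trees of depth at most $D$. This holds for layer $0$.

Suppose that it holds for some layer on the current subcube. Each token then has at most $2^D$ possible transcripts there, and we discard all other items. A token, its own transcript and a head determine an order on the at most $N2^D$ remaining items. For each interval of this order, the event that some item in it is present is a DNF of width at most $D$. There are at most $NH2^D(N2^D)^2\le N^42^{3D}$ such DNFs.

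Apply a $1/(32c_0D)$-random restriction. By Lemma~\ref{lem:hastad}, all these DNFs have depth less than $D$, except with probability $N^42^{-2D}\le N^{-16}$. A transcript of the next layer can now be computed by evaluating the token's own transcript and locating each of its $w$ retrieved items by binary search. Each search evaluates at most $2D$ intervals, so the resulting tree has depth at most $T=3wD^2$. Next apply a $1/(4T)$-random restriction. By Lemma~\ref{lem:tree}, all $N$ trees have depth less than $D$, except with probability $N2^{-D}\le N^{-9}$.

After $\ell$ layers we have applied a $\rho$-random restriction with $\rho=(384c_0wD^3)^{-\ell}$, and the total failure probability is at most $N^{-7}$. Let $F$ be its free set and $x$ a uniform completion. Then $x$ is uniform and independent of $F$. If no failure occurs, $|S_j^\ell(x)\cap F|\le D$, because a decision tree must read every sensitive bit. On the other hand, for any $x$ with $|S_j^\ell(x)|\ge4D/\rho$, Chebyshev's inequality gives $|S_j^\ell(x)\cap F|>D$ with probability at least $1/2$. Therefore
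\[
\Pr\big[|S_j^\ell(x)|\ge4D/\rho\big]\le2N^{-7}\le N^{-3}.
\]
Finally, $4D/\rho\le\Lambda_\ell$ for a large enough absolute constant $C_0$. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
Since $d=\omega(\log n)$, Bernstein's inequality and a union bound show that, with probability $1-o(1)$, both $QQ^T/\sigma^2$ and $KK^T/d$ are entrywise within $o(1)$ of the identity. The matrix $(z_{ij})$ has the same law as its transpose, so the claims about $B_j$ follow from those about $A_i$.

\paragraph{Parts (a)--(d)} Condition on such a $Q$ alone. The logits of row $i$ are then independent $\mathcal N(0,v_i)$ variables with $v_i=(1+o(1))\sigma^2$. In particular, for fixed $\lambda>0$,
\[
\Pr[z_{ij}\ge\lambda\sigma^2]=n^{-\theta\lambda^2+o(1)}.
\]
Take $\lambda=1$ and apply the Chernoff bound. With probability $1-o(1)$, every row has $n^{1-\theta-o(1)}$ logits of size at least $\sigma^2$, and hence
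\begin{equation}\label{eq:Z}
Z_i:=\sum_je^{z_{ij}}\ge n^{1+\theta-o(1)}.
\end{equation}
For $j\in A_i$ we have $e^{z_{ij}}\le n^{2\theta(1+\xi)}$, and (a) follows because $\theta<1$. Taking $\lambda=1-\xi$ and using $\theta(1-\xi)^2>\theta-2\xi$, the Chernoff bound gives (b).

Weighting $\mathcal N(0,v_i)$ by $e^z$ shifts its mean to $v_i$. Therefore
\begin{equation}\label{eq:tilt}
\E\big[e^{z_{ij}}\mathbf 1_{j\notin A_i}\big]=e^{v_i/2}\Pr\big[|\mathcal N(v_i,v_i)-\sigma^2|>\xi\sigma^2\big]\le n^{\theta-\theta\xi^2+o(1)}.
\end{equation}
Put $Y=n^{1+\theta-\theta\xi^2/2}$. By Markov's inequality, $\sum_i\sum_{j\notin A_i}e^{z_{ij}}\le nY$ with probability $1-o(1)$. Together with \eqref{eq:Z}, this proves (c).

Let $E_i=\{j\notin A_i:e^{z_{ij}}>Y\}$. By \eqref{eq:tilt}, its size is binomial with mean $n^{-\Omega(1)}$, so it exceeds $\ln n$ with probability $n^{-\Omega(\ln n)}$. The terms $e^{z_{ij}}\mathbf 1_{j\notin A_i\cup E_i}$ are independent, lie in $[0,Y]$, and have total mean at most $Y$. Their sum exceeds $3Y\ln n$ with probability at most $e^{e-1}n^{-3}$. A union bound over rows and \eqref{eq:Z} prove (d).

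\paragraph{Part (e)} Now condition on such a $K$ alone, so that the rows are independent. For $t$ distinct keys, the sum of their logits in row $i$ is a centered Gaussian of variance $(1+o(1))t\sigma^2$. If all $t$ keys lie in $A_i$, this sum is at least $t(1-\xi)\sigma^2$. That has probability at most $n^{-t\theta(1-\xi)^2+o(1)}\le n^{-t(\theta-2\xi)}$.

So for a fixed $U$ of size $u\le n^{\theta-3\xi}$, each $A_i$ is $t$-rich with probability at most $n^{-t\xi}\le n^{-3}$. At least $u$ rows are $t$-rich with probability at most $n^un^{-3u}$. There are at most $n^u$ sets of size $u$, and $\sum_{u\ge1}n^{-u}=o(1)$. \qed

\end{document}
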